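# A Statistical–Computational Gap in Robust Constrained Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning in linear MDPs has efficient algorithms when the objective is robust, and also when it is constrained. We study the combination, with total-variation radius $\rho$, one constraint and full feature coverage $\kappa$. We grant the premise behind rectified value iteration: one deterministic policy is feasible, and best among feasible deterministic Markov policies, at every state and step. Backward induction then solves a known model, and exhaustive search matches this policy to accuracy $\epsilon$ from $\widetilde O(dH^4/(\kappa\epsilon^2))$ trajectories.

Efficient learners cannot do the same. For every fixed rational $\rho\in(0,1/2]$, no polynomial-time learner returns a Markov policy accurate to a small constant times $\rho$ unless $\mathrm{NP}=\mathrm{RP}$, even in tabular models of horizon four. At finer accuracy, and under the randomized exponential time hypothesis, the efficient sample complexity of that class is $\widetilde\Theta(1/(\kappa\gamma^2))$, where $\gamma$ is an action margin that can be far smaller than $\epsilon$. With linear features, hardness extends to history-dependent policies, assuming that learning parity with noise is hard, and unconditionally for statistical-query learners. If instead the constraint is inactive, the margin-free rate is attainable in time polynomial in the number of states.

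## 1 Introduction

A policy trained on logged data may have to respect a safety constraint under dynamics that differ from those in the log. With linear features, each requirement is tractable separately. Robust linear MDPs are learned by least-squares value iteration [2, 3], and constrained linear MDPs by primal-dual methods [4, 5].

Wang and Wang [1] combine the two in robust constrained linear MDPs (Lin-RCMDPs). Their benchmark is unusual: a deterministic policy that meets the constraint and maximizes reward at every state and step. Their algorithm, CROP-VI, looks for it in one backward pass. They state a sample complexity of $\widetilde O(dH^4/(\kappa\epsilon^2))$, matching the unconstrained bound of [2].

This benchmark removes the familiar obstacles. It has a short parametric description, and dynamic programming computes it from the true model, so hardness results for planning do not apply. One question remains:

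> *If a robust constrained problem is easy to plan in and needs few samples, can it be learned efficiently?*

| Setting, with full coverage | Unlimited computation | Polynomial time |
|---|---|---|
| Inactive constraint, enumerable states | $\widetilde O(dH^4/(\kappa\epsilon^2))$ | Same rate |
| State-wise optimum, tabular, $H=4$, Markov output, $\epsilon=\rho/(32S)$ | $\widetilde O(d/(\kappa\epsilon^2))$ | $\widetilde\Theta(1/(\kappa\gamma^2))$ under rETH |
| State-wise optimum, linear, $H=3$, any efficient output, $\epsilon=\rho/400$ | $\widetilde O(d/(\kappa\epsilon^2))$ | $\Omega(1/(d^3\kappa\gamma^2))$ under LPN |

Table 1: Numbers of trajectories established here. Section 4 gives the parameter ranges and hardness assumptions.

### 1.1 Contribution

Under standard complexity assumptions, the answer is no.

- **The stated rate is statistically attainable.** Under the state-wise premise, exhaustive search attains it for every radius. Value iteration succeeds in polynomial time if $\epsilon$ is replaced by the margin $\gamma$ (Theorem 1).
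- **Efficient learners must pay for the margin.** For tabular models and Markov outputs, a margin-free guarantee would imply $\mathrm{NP}=\mathrm{RP}$. At accuracy $\rho/(32S)$ and under the randomized exponential time hypothesis (rETH), running time falls from exponential to polynomial within a logarithmic factor of $1/(\kappa\gamma^2)$ trajectories (Theorem 2). The instances satisfy Slater's condition.
- **Memory does not close the gap.** With linear features, the gap persists for all efficiently executable policies if learning parity with noise (LPN) is hard. It is unconditional for statistical queries (Theorem 3).
- **The gap requires an active constraint.** If an everywhere reward-optimal policy is feasible and the states can be enumerated, two backward passes attain the stated rate (Theorem 4).

### 1.2 Related works

**Constrained and robust planning.** Optimizing over deterministic policies in a constrained MDP is NP-hard [8], although approximation schemes exist for policies with memory [9]. Kitamura et al. [7] prove NP-hardness of feasibility for rectangular robust MDPs with several constraints, which is the closest hardness result. Ganguly and Ghosh [6] obtain tabular sample bounds using budget-augmented policies. Imposing the constraint from every state goes back at least to Haviv [10]. Our instances have one constraint, and planning in them takes polynomial time.

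**Statistical–computational gaps.** Kane et al. [11] prove a gap when only the optimal values are linear. Golowich et al. [12] separate exploration from prediction using a variant of LPN. Our models have linear transitions, constant horizon and full coverage.

**Borrowed ideas.** Planting a secret that only a large sample reveals is an idea of Decatur, Goldreich and Ron [13]. The quadratic encoding in Theorem 3 follows Klivans and Sherstov [14], and the Fourier argument follows [15]. What we add is a way to store the secret in the feasibility of actions. The worst-case dynamics then force any approximately feasible, approximately optimal policy to solve the hidden problem.

**Notation.** We write $S=|\mathcal S|$, $A=|\mathcal A|$, $\mu f=\mathbb E_\mu f$ and $\iota=\log(2dHAK/\delta)$. The letter $C$ denotes an absolute constant, and $\mathbf e_i$ is a standard basis vector.

## 2 Problem Setup

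**Lin-RCMDPs.** The state and action spaces are finite, the horizon is $H$, and the initial law is $\zeta$. Rewards $r_h$ and utilities $g_h$ lie in $[0,1]$.

**Assumption 1 (Linear model).** There are known features $\phi(s,a)$ in the probability simplex of $\mathbb R^d$ and unknown laws $\mu_{h,i}$ on $\mathcal S$ such that $P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$. Both $r_h$ and $g_h$ are linear in $\phi$. An *admissible* kernel replaces each $\mu_{h,i}$ by a law within total variation $\rho$ of it.

This is the model of [1], with the usual normalization $\|\mu_h(\mathcal S)\|_2\le\sqrt d$. We call it *tabular* if every feature is a basis vector.

For $j\in\{r,g\}$, let $V_j^\pi(\zeta)$ be the least expected total of $j$ over admissible kernels. Markov policies satisfy the robust Bellman equation [2, 16]
$$Q^\pi_{j,h}(s,a)=j_h(s,a)+\sum_i\phi_i(s,a)\,T_{h,i}V^\pi_{j,h+1}.$$
For $f:\mathcal S\to[0,H]$, the operator is
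$$T_{h,i}f=L_{h,i}f+\rho\min_s f(s),\qquad L_{h,i}f=\max_{\alpha\in[0,H]}\{\mu_{h,i}\min(f,\alpha)-\rho\alpha\}.\tag{1}$$
Here $L_{h,i}f$ integrates $f$ over its lowest $1-\rho$ of mass, and the remaining mass moves to a minimizer of $f$. Thus $L_{h,i}$ is monotone and $(1-\rho)$-Lipschitz in the supremum norm.

**The benchmark.** The underlying problem is
$$\max_{\pi\text{ Markov}}V_r^\pi(\zeta)\quad\text{subject to}\quad V_g^\pi(\zeta)\ge b.\tag{2}$$
Given thresholds $b_1=b,b_2,\dots,b_H$, call a deterministic Markov policy *$h$-feasible* if $V^\pi_{g,t}(s)\ge b_t$ for all $s$ and all $t\ge h$.

**Assumption 2 (State-wise optimum).** Some $1$-feasible policy $\pi^\star$ satisfies $V^{\pi^\star}_{r,h}\ge V^\pi_{r,h}$ pointwise, for every $h$ and every $h$-feasible $\pi$.

This interprets the benchmark of [1] in two respects. First, the threshold depends on the step. With a common threshold and $g\ge0$, the last step's constraint would imply all the others. Second, the maximum ranges over feasible policies. Section 4.4 treats the reading in which it ranges over all policies.

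Write $Q^\star,V^\star$ for the values of $\pi^\star$. The model has *margin* $\gamma$ if every $(h,s,a)$ satisfies one of the following:

1. $Q^\star_{j,h}(s,a)=V^\star_{j,h}(s)$ for both $j$;
2. $Q^\star_{g,h}(s,a)\le b_h-\gamma$;
3. $Q^\star_{r,h}(s,a)\le V^\star_{r,h}(s)-\gamma$.

**Offline data.** The learner receives $K$ independent trajectories of a behavior policy under $P^0$.

**Assumption 3 (Full coverage).** At every step, the behavior policy satisfies $\mathbb E[\phi\phi^\top]\succeq\kappa I$.

This implies the partial coverage assumption of [1] with $C^\star_{\rm rob}\le1/\kappa$. Payoffs are noiseless, so a full-rank sample determines them. We therefore treat $r,g$ as known, along with $\zeta$, $\rho$, the thresholds and any promised margin.

**Learning goal.** As in [1], a policy $\widehat\pi$ is *$\epsilon$-accurate* if
$$V_r^{\widehat\pi}(\zeta)\ge V_r^\star(\zeta)-\epsilon,\qquad V_g^{\widehat\pi}(\zeta)\ge b-\epsilon.$$
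Our upper bounds compete with $\pi^\star$. Since $\pi^\star$ is feasible for (2), our lower bounds also apply to competing with the optimum of (2).

## 3 Rectified Value Iteration with Known and Estimated Models

### 3.1 Threshold rules

A *threshold rule* is given by two linear functions $Q_r,Q_g$ of $\phi$ and a level $t$. At each state it keeps the actions with $Q_g\ge t$, or all actions if there are none. Among these it maximizes $Q_r$, breaking ties by larger $Q_g$ and then by index. When some action is kept, this is the large-penalty limit of the rectified step in CROP-VI, up to tie-breaking.

**Lemma 1.** Under Assumptions 1 and 2, let $\pi^\circ$ be obtained by backward induction, applying the threshold rule to its own exact $Q$-functions at level $b_h$. Then $V^{\pi^\circ}_{r,h}=V^\star_{r,h}$ and $V^{\pi^\circ}_{g,h}\ge V^\star_{g,h}$ for every $h$.

### 3.2 Empirical robust Bellman operator

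Let $\phi_k$ and $s'_k$ be the feature and next state at step $h$ of trajectory $k$. Put $\Lambda_h=\sum_k\phi_k\phi_k^\top$ and
$$\widehat\mu_{h,i}f=\sum_k(\Lambda_h^{-1}\phi_k)_i\,f(s_k').$$
Define $\widehat L_{h,i}$ and $\widehat T_{h,i}$ by substituting $\widehat\mu_{h,i}$ in (1), and clip $\widehat T_{h,i}$ to $[0,H-h]$.

### 3.3 Two learners

- **Search** uses $\widehat T$ to evaluate every policy that follows a threshold rule at each step. Among those with estimated utility at least $b-\epsilon/2$, it returns one with the largest estimated reward. There can be exponentially many candidates.
- **RVI** makes one backward pass with $\widehat T$, applying the threshold rule to its own estimates at level $b_h-\gamma/2$.

## 4 Theoretical Guarantees

### 4.1 Upper bounds

**Theorem 1.** Suppose Assumptions 1–3 hold, $\rho\in[0,1]$ and $\epsilon,\gamma\in(0,H]$. Each of the following holds with probability at least $1-\delta$.

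(a) If $K\ge CdH^4\iota/(\kappa\epsilon^2)$, Search is $\epsilon$-accurate.

(b) If the model has margin $\gamma$ and $K\ge CdH^4\iota/(\kappa\gamma^2)$, RVI returns a policy with the same values as $\pi^\star$. For tabular models, $K\ge CH^4\log(2dH/\delta)/(\kappa\gamma^2)$ suffices.

RVI uses $\mathrm{poly}(S,A,d,H,K)$ operations. The dependence on $S$ disappears if a state minimizing all $V^\star_{j,h}$, $h\ge2$, is known. Both hard families below have such a state.

### 4.2 The case of Markov policies

In the lower bounds, $\rho\in(0,1/2]$ is a fixed rational. The parameters $\kappa,\gamma,K$ are polynomial-time computable functions of the instance size, with $K$ polynomially bounded. A learner *succeeds* on a class if it is $\epsilon$-accurate with probability at least $2/3$ on every member.

We use two known facts about graphs with $n$ vertices and $m$ edges.

- For some $c_0>0$, finding an independent set whose size is within $c_0n$ of the maximum is NP-hard [17].
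- The hypothesis rETH says that, for some $c>0$, randomized algorithms cannot solve 3-SAT on $N$ variables in time $O(2^{cN})$. It implies that, for some $c_1>0$, they cannot find a maximum independent set in time $O(2^{c_1(n+m)})$ [18].

**Theorem 2.** Let $\kappa\le1/(8S)$ and $\gamma\le1/64$. Consider tabular models with $H=4$, $A=3$ and $d\le2S$ that satisfy Assumptions 1–3 and have margin $\gamma$. Consider learners that output a possibly randomized Markov policy.

(a) If $\epsilon=c_0\rho/32$ and $K\le1/(S\kappa\gamma^2)$, no polynomial-time learner succeeds unless $\mathrm{NP}=\mathrm{RP}$.

(b) Under rETH there is $c>0$ such that, if $\epsilon=\rho/(32S)$ and $K\le c/(\kappa\gamma^2)$, no learner running in time $O(2^{cS})$ succeeds.

Both statements remain true when $\pi^\star$ is promised to solve (2) and some policy has utility at least $b+1/8$.

Theorems 1(b) and 2(b) determine the efficient sample complexity up to a factor $O(\log d)$. On this class and at this accuracy, no polynomial-time learner with Markov output substantially improves on RVI.

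**Corollary 1.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner with Markov output has sample complexity $\mathrm{poly}(S,A,d,H,1/\kappa,1/\epsilon)$ under Assumptions 1–3.

To see this, take $\kappa=1/(8S)$ and $\gamma=1/(64K)$ in Theorem 2(a). In particular, if Corollaries 1 and 2 of [1] are read as guarantees for (2), neither CROP-VI nor any efficient modification with Markov output meets them unless $\mathrm{NP}=\mathrm{RP}$.

### 4.3 The case of arbitrary policies

For $z\in\{0,1\}^n$, let $D_z^0$ be the law of $(x,y)$, where $x$ is uniform in $\{0,1\}^n$ and $y=\langle x,z\rangle\bmod2$ is flipped with probability $1/8$. The LPN assumption [19] says that, for uniform $z$, no polynomial-time algorithm distinguishes samples of $D^0_z$ from uniform samples with constant advantage.

A *statistical-query learner* receives no trajectories. It adaptively chooses $(h,i,f)$ with $f:\mathcal S\to[0,1]$ and receives an arbitrary number within $\tau$ of $\mu_{h,i}f$. This abstracts the regression steps of value iteration.

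**Theorem 3.** Let $d=(n+1)^2+7$, $\kappa\le1/(8d)$ and $\gamma\le1/(256d)$. There is a class of models with $H=3$, $A=n+3$, states described by $O(n)$ bits and polynomial-time computable features, all satisfying Assumptions 1–3 with margin $\gamma$. At $\epsilon=\rho/400$, the following hold even for randomized, history-dependent outputs.

(a) Under LPN, if $K\le c/(d^3\kappa\gamma^2)$ for a small absolute constant $c$, no $\mathrm{poly}(n)$-time learner that outputs a $\mathrm{poly}(n)$-time policy succeeds.

(b) If $\tau\ge32d\gamma$, every successful statistical-query learner makes at least $\tau^2(2^{n+1}/3-9)$ queries.

### 4.4 Extension

**Theorem 4.** Suppose Assumptions 1 and 3 hold, $\rho\in[0,1]$ and $\epsilon\in(0,H]$. Suppose a deterministic Markov policy $\pi^\star$ maximizes $V^\pi_{r,h}(s)$ over all Markov policies at every $(s,h)$, and $V_g^\star(\zeta)\ge b$. If $K\ge CdH^4\iota^3/(\kappa\epsilon^2)$, an algorithm using $\mathrm{poly}(S,A,d,H,K)$ operations is $\epsilon$-accurate with probability at least $1-\delta$. Its policy is randomized and keeps a counter with $O(\log(2H/\epsilon))$ values.

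## 5 Conclusion

A state-wise optimal policy makes planning and estimation easy in Lin-RCMDPs. Under the stated hardness assumptions, it does not make learning efficient: polynomial-time learners need enough data to resolve the margin, even when the requested accuracy is far coarser. Our lower bounds use constant horizons and leave the optimal dependence on $H$ open. We also do not know whether Theorem 4 holds with Markov output.

## References

[1] W. Wang and H. Wang. Robust constrained offline reinforcement learning with linear function approximation. ARLET Workshop, 2025.

[2] H. Wang, L. Shi and Y. Chi. Sample complexity of offline distributionally robust linear Markov decision processes. arXiv:2403.12946.

[3] Z. Liu and P. Xu. Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.

[4] K. Hong and A. Tewari. A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. arXiv:2402.04493.

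[5] X. Liu, L. F. Yang and S. Vaswani. Sample complexity bounds for linear constrained MDPs with a generative model. arXiv:2507.02089.

[6] S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486.

[7] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.

[8] E. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 2000.

[9] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

[10] M. Haviv. On constrained Markov decision processes. *Oper. Res. Lett.*, 1996.

[11] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.

[12] N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction. FOCS, 2024.

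[13] S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[14] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

[15] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[16] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[17] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[18] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[19] A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Technical Lemmas

Call a class of functions $\mathcal S\to[0,H]$ *small* if, for any $K$ states, it splits into $\exp(O(d\iota))$ cells within which functions differ by at most $H/\sqrt K$ on those states.

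**Lemma 2.** Fix a small class $\mathcal F_h$ for each $h$. If $K\ge C\iota/\kappa$, then with probability at least $1-\delta$, for all $h,i$ and $f\in\mathcal F_h$,
$$|\widehat L_{h,i}f-L_{h,i}f|\le CH\sqrt{d\iota/(\kappa K)}.$$

*Proof.* The matrix Chernoff bound [20] gives $\Lambda_h\succeq(\kappa K/2)I$, except with probability $de^{-\kappa K/8}$. Condition on step-$h$ state-action pairs for which this holds. The next states are then independent.

The weights $\omega_k=(\Lambda_h^{-1}\phi_k)_i$ satisfy $\sum_k\omega_k\phi_k=\mathbf e_i$, so $\widehat\mu_{h,i}f$ is unbiased. They also satisfy $\|\omega\|_2^2=(\Lambda_h^{-1})_{ii}\le2/(\kappa K)$.

The error is at most $Z=\sup_{f,\alpha}|(\widehat\mu_{h,i}-\mu_{h,i})\min(f,\alpha)|$. Gridding $\alpha$ splits the truncated class into $\exp(O(d\iota))$ cells of diameter $2H/\sqrt K$ on the sample. Symmetrize and replace each function by a representative of its cell. This changes the signed sum by at most $2H\|\omega\|_1/\sqrt K\le2H\|\omega\|_2$. The sub-Gaussian maximal inequality now gives $\mathbb EZ\le CH\|\omega\|_2\sqrt{d\iota}$.

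Changing $s_k'$ changes $Z$ by at most $H|\omega_k|$. McDiarmid's inequality and a union bound over $h,i$ finish the proof. ∎

**Lemma 3.** Any $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns, zeros included.

*Proof.* A new hyperplane divides each face that it cuts into three. The maximum count therefore satisfies $F(N,d)\le F(N-1,d)+2F(N-1,d-1)$, and induction gives the bound. ∎

## B Analysis of Search and RVI

### B.1 Proof of Lemma 1

Assume the claim at all steps after $h$. Then $Q^{\pi^\circ}_{r,h}=Q^\star_{r,h}$ and $Q^{\pi^\circ}_{g,h}\ge Q^\star_{g,h}$, so the rule keeps $\pi_h^\star(s)$. Hence $\pi^\circ$ is $h$-feasible and $V^{\pi^\circ}_{r,h}\ge V^\star_{r,h}$. Assumption 2 gives equality. Thus $\pi_h^\star(s)$ is among the maximizers, and the tie-breaking gives the utility inequality. ∎

### B.2 Proof of Theorem 1

**Step 1: concentration.** Both learners apply $\widehat T_{h,i}$, for $h<H$, only to functions
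$$s\mapsto j_{h+1}(s,a(s))+\langle\phi(s,a(s)),q\rangle,$$
where $a(\cdot)$ is a threshold rule and $q\in[0,H-h-1]^d$. On $K$ states, the rule is determined by the signs of $O(KA^2)$ linear functions of its $2d+1$ parameters. Lemma 3 and a grid for $q$ show that this class is small.

By Lemma 2, every application of $\widehat T$ has error at most $\eta=CH\sqrt{d\iota/(\kappa K)}$. Clipping cannot increase the error, because the true value lies in $[0,H-h]$.

**Step 2: Search.** Since $T$ is nonexpansive, all candidates are evaluated within $H\eta\le\epsilon/2$. By Lemma 1, $\pi^\circ$ is a candidate and passes the utility test. The output thus has utility at least $b-\epsilon$ and reward at least $V_r^\star(\zeta)-\epsilon$.

**Step 3: RVI.** Here $H\eta<\gamma/2$. Suppose $\|\widehat V_{j,h+1}-V^\star_{j,h+1}\|_\infty\le(H-h)\eta$ for both $j$. Then $\widehat Q_{j,h}$ is within $(H-h+1)\eta<\gamma/2$ of $Q^\star_{j,h}$.

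The rule keeps $\pi_h^\star(s)$, discards actions of the second kind in the margin definition, and prefers $\pi_h^\star(s)$ to those of the third kind. It therefore selects an action of the first kind, which continues the induction. A policy that uses only such actions has the values of $\pi^\star$.

If a common minimizer $\bot$ is known, replace $\min f$ by $f(\bot)$ in (1). The resulting operator is nonexpansive and agrees with $T$ on $V^\star$, so the same proof applies.

**Step 4: tabular models.** With the required probability, each $\widehat\mu_{h,i}$ is an empirical distribution on at least $\kappa K/2$ points. Then $\widehat T$ is itself nonexpansive, and Step 3 needs accuracy only at the fixed functions $V^\star_{j,h+1}$. Since $\mu\min(f,\alpha)=\int_0^\alpha\mu(f>t)\,dt$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\eta=CH\sqrt{\log(2dH/\delta)/(\kappa K)}$. ∎

## C Proofs of the Lower Bounds

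### C.1 Common conventions

We use *centered* payoffs $(r-\frac12,g-\frac12)$ and center values accordingly. The thresholds are $b_h=(H-h+1)/2$, so every centered threshold is zero. Put $u=1/8$. A *factor* is a feature coordinate, and playing a factor means playing its basis vector.

Each state has some *own* actions and a *reset* action. Duplicates pad the action set. Reset has its own factor and moves to a uniform state in a set $\mathcal S_0$. Its payoff is $(-\frac12,u)$ at step 1 and $(-\frac12,-\frac12)$ later. Every other factor has payoff $(0,0)$ and moves to a state $\bot$, except where a table says otherwise. We write $B(q)=q\delta_\top+(1-q)\delta_\bot$.

**Resets.** In both constructions, under $P^0$ or any kernel that only moves mass to $\bot$, each payoff sums to at most $u$ from any step $h\ge2$ onward. Consequently:

> **(R)** A reset after step 1 has both values at most $-3/8$. A reset at step 1 has reward value at most $-3/8$ and utility value at most $1/4$.

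Resetting at step 1 and then following $\pi^\star$ gives utility at least $u$. This is the Slater margin.

**Coverage.** The behavior policy picks a uniform own action with probability $\beta=4|\mathcal S_0|\kappa\le1/2$ and otherwise resets. In both constructions, $\zeta$ gives every state of $\mathcal S_0$ mass at least $1/(2|\mathcal S_0|)$, and resets maintain this bound at later steps.

Every factor other than reset is one of at most two own actions at some state of $\mathcal S_0$. Each basis vector is therefore played with probability at least $\beta/(4|\mathcal S_0|)=\kappa$ at every step. This proves Assumption 3.

We also use the bound $\mathrm{KL}(B(q)\|B(q'))\le(q-q')^2/(q'(1-q'))$.

### C.2 Proof of Theorem 2

**Step 1: construction.** Let $G$ have $n$ vertices, $m$ edges and, without loss of generality, no isolated vertex. For each independent set $I$ we define a model $\mathcal M_I$.

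- Three states $o,\bot,\top$ each have one own action, a factor of the same name.
- A vertex state $s_v$ has own actions $\mathsf{risk}_v$ and $\mathsf{safe}$.
- An edge state $s_{vw}$ has own actions $\mathsf{point}_v$ and $\mathsf{point}_w$.

Thus $S=n+m+3$ and $d=2n+5$. Let $\mathcal S_0=\mathcal S$ and let $\zeta$ be uniform.

| Step | Factor | Payoff | Next state |
|---|---|---|---|
| 1 | all but reset | $(0,0)$ | $o$ |
| 2 | $o$ | $(0,0)$ | $\rho\,\mathrm{Unif}\{s_v\}+\rho\delta_\top+(1-2\rho)\delta_\bot$ |
| 2 | $\mathsf{point}_v$ | $(0,-(1-\rho)u)$ | $s_v$ |
| 3 | $\top$ | $(u,0)$ | $\bot$ |
| 3 | $\mathsf{safe}$ | $(0,u)$ | $\bot$ |
| 3 | $\mathsf{risk}_v$ | $(u,-u/4)$ | $B(\rho+\frac14-8\gamma\mathbf 1\{v\notin I\})$ |
| 4 | $\top$ | $(0,u)$ | $\bot$ |

Only the transitions of the risky factors depend on $I$.

**Step 2: the state-wise optimum.** Let $\pi^\star$ never reset, play $\mathsf{risk}_v$ exactly when $v\in I$, and point from each edge to an endpoint outside $I$. We compute its values from (1).

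At step 4, $V^\star_4=(0,u\mathbf 1_\top)$. At step 3,
$$Q^\star_3(\mathsf{risk}_v)=(u,-\gamma\mathbf 1\{v\notin I\}),\qquad Q_3^\star(\mathsf{safe})=(0,u).$$
So $V_3^\star(s_v)$ is $(u,0)$ for $v\in I$ and $(0,u)$ otherwise. Also $V_3^\star(\top)=(u,0)$, and all other states have value $(0,0)$.

At step 2, $\mathsf{point}_v$ has value $(1-\rho)(u,-u)$ for $v\in I$ and $(0,0)$ otherwise. At $o$, the reward adversary removes the mass on $\top$, and the utility adversary removes the mass on the vertex states. Thus $V_2^\star(o)=(\rho u|I|/n,0)$, and all other states have value $(0,0)$.

With $\lambda=\rho(1-\rho)u\ge\rho/16$, every state has $V_1^\star=(\lambda|I|/n,0)$. Hence $\pi^\star$ is $1$-feasible. These values and (R) also verify margin $\gamma$.

Now let $\pi$ be $h$-feasible, and consider the steps from $h$ onward. By (R), it does not reset after step 1. Its step-4 values and step-3 $Q$-values therefore equal those of $\pi^\star$. At step 3 it can play $\mathsf{risk}_v$ only for $v\in I$, so its reward values are at most $V^\star_{r,3}$.

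At step 2, feasibility forces each edge state to point to a vertex of value $(0,u)$, which earns no reward. At the other states of step 2, and at step 1, monotonicity bounds its reward by that of $\pi^\star$. This proves Assumption 2.

**Step 3: extracting an independent set.** Let $\pi$ be any randomized Markov policy, and let $p_v$ be its probability of $\mathsf{risk}_v$ at step 3. Put
$$\bar p=\frac1n\sum_vp_v,\qquad t=\max_{vw\text{ an edge}}\min(p_v,p_w),\qquad J=\{v:p_v>t\}.$$
The set $J$ is independent, and $\bar p\le t+|J|/n$.

At step 3, coordinatewise, $V_3^\pi(s_v)\le(up_v,u(1-p_v))$, $V_3^\pi(\top)\le(u,0)$ and $V_3^\pi(\bot)\le(0,0)$. Moving mass to $\bot$ as in Step 2, and using (R), gives
$$V_2^\pi(o)\le(\rho u\bar p,0),\qquad V_2^\pi(\bot)\le(0,0),\qquad V_{g,2}^\pi(s_{vw})\le-(1-\rho)u\min(p_v,p_w).$$

At step 1, the reward adversary can move mass $\rho$ from $o$ to $\bot$. The utility adversary can move it to an edge state attaining $t$. Every own action therefore has value at most $(\lambda\bar p,-\lambda t)$. The two values of reset have a negative sum. Hence
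$$V_r^\pi(\zeta)+V_g^\pi(\zeta)\le\lambda|J|/n.\tag{3}$$

From now on let $I$ be a maximum independent set. Then (3) shows that $\pi^\star$ solves (2). It also shows that every $\epsilon$-accurate policy satisfies
$$|J|\ge|I|-32\epsilon n/\rho.\tag{4}$$

**Step 4: running the learner without knowing $I$.** From $G$ alone we can generate the known parts of the model and sample data from $\mathcal M_\emptyset$. Let $\mathbb P_I,\mathbb P_\emptyset$ be the laws of the data and the learner's coins. The parameter $\rho+\frac14-8\gamma$ lies in $[\frac18,\frac34]$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_I\|\mathbb P_\emptyset)\le600K\beta\gamma^2=2400\,S\kappa K\gamma^2.$$

Let $E$ be the event that the learner halts within its time bound and its output satisfies (4). Then $\mathbb P_I(E)\ge2/3$. Data processing gives $\mathrm{KL}\ge\frac23\log(1/\mathbb P_\emptyset(E))-\log2$, and so
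$$\mathbb P_\emptyset(E)\ge\tfrac13\exp(-3600\,S\kappa K\gamma^2).$$

Run the learner, with a time cutoff, on $O(\exp(3600S\kappa K\gamma^2))$ independent simulated datasets and keep the largest $J$. This set is always independent, and it satisfies (4) with probability at least $2/3$.

In case (a), the number of runs is constant and $|J|\ge|I|-c_0n$. This implies $\mathrm{NP}=\mathrm{RP}$.

In case (b), $32\epsilon n/\rho=n/S<1$, so $J$ is maximum. The total time is $2^{O(c)S}\mathrm{poly}(S)$, which contradicts rETH for small $c$. ∎

### C.3 Proof of Theorem 3

**Step 1: construction.** Fix $z\in\{0,1\}^n$, and put $z_0=1$ and $W=4n^2$. Let $D_z^1$ be $D^0_z$ with $y$ flipped.

The *risky* factors are the pairs $(i,j)\in\{0,\dots,n\}^2$ and one more factor $*$. The others are $\bot,\top,\mathsf R,\mathsf G,\mathsf{safe}$ and reset. Let $\sigma_{ij}=-1$ if exactly one of $i,j$ is zero, and $\sigma_{ij}=1$ otherwise. There are three kinds of states.

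- Each factor $i$ other than reset has an anchor state $\ell_i$ with own action $\mathbf e_i$. Risky anchors also have the own action $\mathbf e_\bot$. The anchors form $\mathcal S_0$, and we identify $\ell_\bot=\bot$ and $\ell_\top=\top$.
- The state $o$ has one own action, with feature $(\mathbf e_{\mathsf R}+\mathbf e_{\mathsf G})/2$.
- Each $(x,y)\in\{0,1\}^{n+1}$ has the own action $\mathsf{safe}$ and one risky action for each $k\in\{0,\dots,n\}$ with $k\equiv y\pmod2$. With $\xi=(-k,x_1,\dots,x_n)$, that action puts weight $|\xi_i\xi_j|/W$ on $(i,j)$ and the remaining weight on $*$.

These features lie in the simplex because $\|\xi\|_1^2\le W$. They do not depend on $z$. Let $\zeta=\frac12\delta_o+\frac12\mathrm{Unif}(\mathcal S_0)$.

| Step | Factor | Payoff | Next state |
|---|---|---|---|
| 1 | $\mathsf R$ | $(0,0)$ | $\rho D_z^0+\rho\delta_{\ell_*}+(1-2\rho)\delta_\bot$ |
| 1 | $\mathsf G$ | $(0,-7\rho u/8)$ | $\rho D_z^1+\rho\delta_{\ell_{\mathsf{safe}}}+(1-2\rho)\delta_\bot$ |
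| 2 | $\mathsf{safe}$ | $(0,u)$ | $\bot$ |
| 2 | $*$ | $(u,-u/4)$ | $B(\rho+\frac14)$ |
| 2 | $(i,j)$ | $(u,-u/4)$ | $B(\rho+\frac14-8W\gamma\sigma_{ij}z_iz_j)$ |
| 3 | $\top$ | $(0,u)$ | $\bot$ |

Since $8W\gamma\le1/8$, all the Bernoulli parameters lie in $[\rho,1]$.

**Step 2: the state-wise optimum.** Feasibility excludes resets at step 3, so $V_3^\star=(0,u\mathbf 1_\top)$. At step 2, factor $(i,j)$ has value $(u,-W\gamma\sigma_{ij}z_iz_j)$, and $*$ has value $(u,0)$. Because $\sigma_{ij}|\xi_i\xi_j|=\xi_i\xi_j$, risky action $k$ at $(x,y)$ has value
$$\big(u,\,-\gamma(\langle x,z\rangle-k)^2\big),$$
where the inner product is over the integers.

Let $\pi^\star$ take the best feasible action at step 2. Its value at $(x,y)$ is $(u,0)$ if $y\equiv\langle x,z\rangle\pmod2$, and $(0,u)$ otherwise.

At step 1, let $\pi^\star$ take an own action. In factor $\mathsf R$, the reward adversary removes $\ell_*$ and the utility adversary removes $D_z^0$. The value is $(7\rho u/8,0)$. In factor $\mathsf G$, they remove $D_z^1$ and $\ell_{\mathsf{safe}}$ respectively. The value, including the immediate payoff, is $(0,0)$.

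Thus $\pi^\star$ is $1$-feasible. It is optimal at steps 2 and 3 by construction, and at step 1 by monotonicity and (R). The listed values give margin $\gamma$.

**Step 3: an accurate policy detects the parity.** Let $\pi$ be any policy. Start it at $o$, present $(x,y)$ as the next state, and let $p(x,y)$ be the probability that it plays its own action followed by a risky action. Put $\mathrm{Adv}=D_z^0p-D_z^1p$.

Bound each robust value using the corresponding adversary of Step 2, with removed mass sent to $\bot$. The utility adversary also moves mass $\rho$ from $\top$ to $\bot$ in every risky factor.

From $o$, reward then comes only from risky actions on $D^0_z$, and positive utility only from safe actions on $D^1_z$. By (R), an initial reset contributes a negative sum. The two values therefore sum to at most
$$\frac{\rho u}2\Big(D_z^0p-D_z^1p+\frac18\Big),$$
compared with $7\rho u/16$ for $\pi^\star$.

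From $\ell_{\mathsf R}$ or $\ell_{\mathsf G}$, the sum exceeds that of $\pi^\star$ by at most $\rho u/8$. From the other anchors there is no excess. Each anchor has initial mass at most $1/20$. Hence $\epsilon$-accuracy implies
$$-2\epsilon\le\frac{\rho u}4\Big(\mathrm{Adv}-\frac34+\frac1{20}\Big).$$
At $\epsilon=\rho/400$, this gives $\mathrm{Adv}\ge1/2$.

**Step 4: proof of (a).** Suppose we receive samples that are either uniform or drawn from $D_z^0$. Simulate a dataset as follows: use the samples for $D^0_z$, use samples with $y$ flipped for $D^1_z$, and use $B(\rho+\frac14)$ for every risky factor.

In the LPN case, the KL divergence from the true dataset to the simulated one is at most
$$K\beta\cdot\tfrac{16}3(8W\gamma)^2\le22000\,d^3\kappa K\gamma^2.$$
For small $c$, Pinsker's inequality bounds their total variation by $1/6$. The learner's output then has $\mathrm{Adv}\ge1/2$ with probability at least $1/2$.

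Estimate $\mathrm{Adv}$ by running the policy on $n$ fresh samples and their flips, and accept if the estimate exceeds $1/4$. All runs have polynomial time cutoffs. Uniform samples have the same law after flipping, so in that case the estimate has mean zero. By Hoeffding's inequality, the test has advantage at least $1/2-o(1)$, contradicting LPN.

**Step 5: proof of (b).** Define a reference model by making $D_z^0,D_z^1$ uniform and giving every risky factor the law $B(\rho+\frac14)$. The oracle answers according to this model whenever that answer is within tolerance. This is always possible for the risky factors, since $8W\gamma\le\tau$.

Let $\widehat f(z)=\mathbb E[f(x,y)(-1)^{y+\langle x,z\rangle}]$ under the uniform law. Queries to $\mathsf R$ or $\mathsf G$ at step 1 differ from their reference answers by $\frac34\rho|\widehat f(z)|$. By Parseval's identity, each query exceeds the tolerance for at most $\tau^{-2}$ secrets $z$.

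Fix the learner's coins and follow the reference answers through its $q$ queries. For all but $q/\tau^2$ secrets, this is the actual transcript. The resulting policy has $\mathrm{Adv}=\frac32\widehat p(z)$. By Parseval again, this reaches $1/2$ for at most nine secrets.

Averaging over the coins and uniform $z$, the success probability is at most $(q/\tau^2+9)/2^n$. This proves the bound. ∎

## D Proof of Theorem 4

**The algorithm.** Put $M=6\lceil\log_2(2H/\epsilon)\rceil$ and $\eta=\epsilon/(4H(M+1))$. First run empirical robust value iteration for reward alone. Give each action the price
$$\chi_h(s,a)=\frac{\widehat V_{r,h}(s)-\widehat Q_{r,h}(s,a)}{2H\eta}\ge0.$$
The policy keeps a counter $m$, initially $M$. An action is allowed if $\chi_h(s,a)\le\min(m,1)$. After it is played, the counter drops by one with probability $\chi_h(s,a)$. The policy is greedy for the second backward pass
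$$\widehat U_h(s,m)=\max_{a\text{ allowed}}\Big\{g_h+\sum_i\phi_i\big[(1-\chi_h)\widehat T_{h,i}\widehat U_{h+1}(\cdot,m)+\chi_h\widehat T_{h,i}\widehat U_{h+1}(\cdot,m-1)\big]\Big\},$$
where $\widehat U_{H+1}=0$ and $g_h,\phi_i,\chi_h$ are evaluated at $(s,a)$. The last term is omitted when $m=0$.

**Step 1: concentration.** Each $\widehat U_h(\cdot,m)$ is specified by whether $m=0$ and by three vectors in $[0,H-h]^d$: one for $\widehat Q_{r,h}$ and two for the continuation. On $K$ states, the allowed sets are determined by the signs of $KA^2$ affine functions of the first vector. For fixed allowed sets, the function is $(1+1/\eta)$-Lipschitz in the three vectors.

The sample size implies $M=O(\iota)$ and $\log(1+1/\eta)=O(\iota)$, so this class is small. By Lemma 2 and Section B.2, with probability at least $1-\delta$, every use of $\widehat T$ in either pass has error at most $\eta$.

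**Step 2: reward.** Under any admissible $P$,
$$r_h+P_h\widehat V_{r,h+1}\ge\widehat V_{r,h}-2H\eta\chi_h-\eta.$$
The expectation of $\sum_h\chi_h$ is the expected number of drops, which is at most $M$. Also $\widehat V_{r,1}\ge V^\star_{r,1}-H\eta$. Summing over $h$ bounds the reward loss by $2H\eta(M+1)\le\epsilon$.

**Step 3: $\pi^\star$ rarely exhausts the counter.** Let $D_h=\widehat V_{r,h}-V^\star_{r,h}$, and let $\mathrm{sp}$ denote maximum minus minimum. Both $|D_h|$ and $|\widehat Q_{r,h}-Q^\star_{r,h}|$ are at most $H\eta$. Thus the actions of $\pi^\star$ have price at most one.

The minimum term in (1) is common to all factors. Also, $L_{h,i}\widehat V_{r,h+1}-L_{h,i}V^\star_{r,h+1}$ lies between $(1-\rho)\min D_{h+1}$ and $(1-\rho)\max D_{h+1}$. Hence
$$\mathrm{sp}(D_h)\le2\eta+(1-\rho)\,\mathrm{sp}(D_{h+1}),\qquad\text{so}\qquad\rho\,\mathrm{sp}(D_h)\le2\eta.$$

At $(s,\pi_h^\star(s))$, let $P'$ be the admissible law minimizing the expectation of $\widehat V_{r,h+1}$. Any other admissible law $P$ is within total variation $2\rho$ of $P'$. Therefore
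$$2H\eta\,\chi_h(s,\pi_h^\star(s))\le D_h(s)-P'D_{h+1}+\eta\le D_h(s)-PD_{h+1}+5\eta.$$

Summing shows that $\pi^\star$ incurs at most three further drops in expectation, from any history and against any adaptive adversary. By Markov's inequality, six further drops occur with probability at most $1/2$. Restarting after every sixth drop, the counter reaches zero with probability at most $2^{-M/6}\le\epsilon/(2H)$.

**Step 4: utility.** Let $U$ solve the second recursion with $T$ in place of $\widehat T$. It is the optimal utility over allowed policies against an adversary that sees the updated counter.

One allowed policy follows $\pi^\star$ until the counter reaches zero and then plays actions of price zero. By the robust Bellman equation, $\pi^\star$ has utility at least $b$ against every adaptive adversary. Step 3 therefore gives $U_1(\zeta,M)\ge b-\epsilon/2$.

Finally, $\widehat U_1\ge U_1-H\eta$, and under every admissible kernel the output has utility at least $\widehat U_1(\zeta,M)-H\eta$. Its violation is at most $\epsilon/2+2H\eta\le\epsilon$. ∎
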